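# A SHARP THRESHOLD FOR GLOBALIZING THE JOSEPHY–NEWTON METHOD BY LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract** The Josephy–Newton method for the nonlinear complementarity problem is well defined whenever the Jacobian is a P-matrix, but its line search versions have been analyzed under monotonicity assumptions. We ask how far beyond monotonicity a line search can make it globally convergent. The answer is given in terms of strongly $P_*(\kappa)$ mappings, which range from strongly monotone mappings ($\kappa=0$) to all Lipschitz continuous uniform P-functions. For $\kappa\le 1/4$, the method of Taji and Fukushima converges globally and superlinearly, provided that the mapping is continuously differentiable and the parameters of the merit function are small relative to its modulus. For every $\kappa>1/4$, we construct a $C^\infty$ strongly $P_*(\kappa)$ problem, in a dimension depending on $\kappa$, with an open set of starting points from which no sequence of nonnegative feasible step sizes approaches the solution. Thus, when the dimension is unrestricted, the threshold is exactly $1/4$, and no merit function can raise it.

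## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable, with Jacobian $F'$. The nonlinear complementarity problem asks for a vector $x$ satisfying

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

Given $x\ge 0$, the Josephy–Newton method [6] computes a solution $\bar x=\bar x(x)$ of the linearized problem

$$\bar x\ge0,\quad F(x)+F'(x)(\bar x-x)\ge0,\quad \bar x^T\bigl(F(x)+F'(x)(\bar x-x)\bigr)=0. \tag{2}$$

We write $d(x)=\bar x(x)-x$ and study the damped iteration

$$x^{k+1}=x^k+t_kd(x^k), \tag{3}$$

where the step size $t_k\ge0$ is *feasible*, that is, $x^{k+1}\ge0$.

Marcotte and Dussault [8] globalized (3) for monotone variational inequalities on compact sets by means of the gap function. Taji, Fukushima and Ibaraki [15] used the regularized gap function of Fukushima [5] for strongly monotone problems, and Taji and Fukushima [14] specialized this method to (1). Recently, Diao, Dai and Zhang [3] gave a merit function for the corresponding iteration in generalized Nash equilibrium problems, again under a condition of monotonicity type. Methods designed for wider classes depart from (3). Ralph [12] searches along a path in place of a segment, and the hybrid methods of [10, 11] fall back on gradient steps.

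Monotonicity is not needed to define (3), since (2) has a unique solution whenever $F'(x)$ is a P-matrix. In fact, Taji and Fukushima report fast convergence on a nonmonotone problem with P-matrix Jacobian [14, Example 2]. For a system of equations, moreover, the Newton direction decreases the residual whenever it is defined and nonzero. It is therefore natural to ask whether their theorem extends to uniform P-functions, perhaps with a better merit function, and if not, where it stops. We have not found this question in the literature. The closest negative result known to us is that of Ben Gharbia and Gilbert [1], who showed that the Newton-min method may cycle on a linear problem with a P-matrix. It concerns a different direction and unit steps only.

In this paper we answer the question for strongly $P_*(\kappa)$ mappings, defined in Section 2. In Section 3 we show that, for $\kappa\le1/4$ and sufficiently small parameters, the method of [14] converges globally and superlinearly without any modification. In Section 4 we show that, for each $\kappa>1/4$, there is a smooth problem of suitably large dimension on which iteration (3) is trapped away from the solution, whatever feasible step sizes are chosen. This excludes every merit function, including those tailored to the given $F$, as well as nonmonotone and randomized step size rules.

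## 2. Strongly $P_*(\kappa)$ mappings and the merit function

Throughout, $s_+=\max(0,s)$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones. Given $\kappa\ge0$, we put $\tau=1+4\kappa$ and

$$[u,v]=u^Tv+4\kappa\sum_i(u_iv_i)_+=\max\Bigl\{\sum_i w_iu_iv_i \Bigm| 1\le w_i\le\tau\text{ for all }i\Bigr\}. \tag{4}$$

We call $F$ *strongly $P_*(\kappa)$ on a set $X$ with modulus $\mu>0$* if

$$[x-x',F(x)-F(x')]\ge\mu\|x-x'\|^2\quad\text{for all }x,x'\in X. \tag{5}$$

With $\mu=0$, this is the usual $P_*(\kappa)$ property, introduced for matrices in [7]; see [16] for mappings. For $\kappa=0$, it is strong monotonicity. Since $[u,v]\le n\tau\max_i(u_iv_i)_+$, condition (5) implies that $F$ is a uniform P-function:

$$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))\ge\gamma\|x-x'\|^2, \tag{6}$$

with $\gamma=\mu/(n\tau)$. Conversely, if $F$ satisfies (6) for some $\gamma>0$ and has Lipschitz constant $L$, then (5) holds with $\mu=4\kappa\gamma-L$ for every $\kappa>L/(4\gamma)$.

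**Remark 1** Positive scaling of the components of $F$ does not change (3), but the class (5) cannot be reduced to the monotone case in this way. Let $0<\kappa\le 1/4$, $M>2/\kappa$ and

$$F(x)=(x_1+Mg(x_2),\;x_2-Mx_1)^T,$$

where $g'$ takes values in $[1,\tau]$ and attains both endpoints on $R_+$. Taking $w_1=1$ and $w_2$ equal to the difference quotient of $g$ in (4), we obtain (5) with $\mu=1$. If $(F_1,cF_2)$ were monotone for some $c>0$, we would have $M|1-c|\le2\sqrt c$ and $M|\tau-c|\le2\sqrt c$. The first inequality gives $c<4$, and then the two together give $4\kappa M\le8$, a contradiction.

The next two results are of a standard kind. We include their short proofs.

**Lemma 1** *Let $F$ be strongly $P_*(\kappa)$ on $R^n_+$ with modulus $\mu$, and let $x\ge0$. Then*

$$[u,F'(x)u]\ge\mu\|u\|^2\quad\text{for all }u\in R^n, \tag{7}$$

*and (2) has a unique solution. For any $z,v\ge0$ with $z^Tv=0$, we have*

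$$\gamma\|\bar x(x)-z\|\le\|F(x)+F'(x)(z-x)-v\|. \tag{8}$$

*The mapping $\bar x(\cdot)$ is continuous on $R^n_+$, and its fixed points are the solutions of (1).*

**Proof.** For $x>0$, we obtain (7) by putting $x'=x+tu$ in (5), dividing by $t^2$ and letting $t\downarrow0$. It extends to $x\ge0$ by continuity. Hence $\max_iu_i(F'(x)u)_i\ge\gamma\|u\|^2$, so $F'(x)$ is a P-matrix and (2) is uniquely solvable [2, Section 3.3].

Put $u=z-\bar x$ and $\bar v=F(x)+F'(x)(\bar x-x)$. By complementarity, $u_i(v_i-\bar v_i)\le0$ for all $i$. Thus

$$u_i(F'(x)u)_i=u_i\bigl(F(x)+F'(x)(z-x)-\bar v\bigr)_i\le u_i\bigl(F(x)+F'(x)(z-x)-v\bigr)_i,$$

and (8) follows by maximizing over $i$. Applying (8) with $z=\bar x(x')$ and $v=F(x')+F'(x')(z-x')$, and letting $x\to x'$, proves continuity. The last assertion is immediate from (2). □

Let $D=\mathrm{diag}(\delta_1,\dots,\delta_n)$ with $\delta_i>0$. The merit function of [5, 14] is

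$$f(x)=\sum_{i=1}^n\psi^{\delta_i}(x_i,F_i(x)),\qquad \psi^\delta(a,b)=\frac{1}{2\delta}\bigl\{b^2-(b-\delta a)_+^2\bigr\}.$$

We omit the superscript $\delta$ when no confusion can arise. The function $\psi$ is continuously differentiable and positively homogeneous of degree two, with partial derivatives

$$\psi_a=(b-\delta a)_+,\qquad\psi_b=\min(a,b/\delta).$$

Considering the cases $b\le\delta a$ and $b>\delta a$ separately, we see that

$$\frac\delta2\min(a,b/\delta)^2\le\psi(a,b)\le\frac{b^2}{2\delta}\quad\text{for }a\ge0. \tag{9}$$

**Proposition 1** *If $F$ is strongly $P_*(\kappa)$ on $R^n_+$, then every level set $\{x\ge0\mid f(x)\le c\}$ is compact.*

**Proof.** We follow the idea of [14, Proposition 4]. Suppose that a level set contains an unbounded sequence $\{x^k\}$. After passing to a subsequence, there is a nonempty index set $I$ such that $x_i^k\to\infty$ for $i\in I$ and the other components are bounded. Let $y^k$ be obtained from $x^k$ by replacing the components in $I$ with zero. By (6), along a further subsequence a fixed index $i\in I$ satisfies

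$$x_i^k\bigl(F_i(x^k)-F_i(y^k)\bigr)\ge\gamma(x_i^k)^2.$$

Since $\{y^k\}$ is bounded, both $x^k_i$ and $F_i(x^k)$ tend to $+\infty$. Then (9) gives $f(x^k)\to\infty$, a contradiction. □

## 3. Convergence for $\kappa\le1/4$

### 3.1. Descent property

The restriction $\kappa\le1/4$, or equivalently $\tau\le2$, enters only through the following scalar inequality.

**Lemma 2** *Let $1\le\tau\le2$, $a\ge0$ and $b\in R$. Suppose that $\bar a=a+u$ and $\bar b=b+v$ are nonnegative and $\bar a\bar b=0$. Then*

$$\psi_a(a,b)u+\psi_b(a,b)v+\max(uv,\tau uv)\le\frac{\tau^2\delta}{4}u^2. \tag{10}$$

**Proof.** Denote the left-hand side by $E$.

First suppose $b>\delta a$. Since $\bar a\bar b=0$ gives $bu+av=-ab-uv$, we have

$$E=-ab-\delta au+(\tau-1)(uv)_+.$$

If $uv\le0$, then $E\le-\delta a^2-\delta au=-\delta a\bar a\le0$. If $uv>0$, then $u$ and $v$ are negative, since otherwise $\bar a$ and $\bar b$ would both be positive. Hence $|u|\le a$ and $|v|\le b$. Because $\tau\le2$, the number $a-(\tau-1)|u|$ is nonnegative, and so

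$$E\le-b\bigl(a-(\tau-1)|u|\bigr)+\delta a|u|\le\delta a(\tau|u|-a)\le\frac{\tau^2\delta}4u^2.$$

Next suppose $b\le\delta a$, so that $E=bv/\delta+\max(uv,\tau uv)$. If $\bar b>0$ and $v\ge0$, then $u=-a$ and $E=(b/\delta-a)v\le0$. In the remaining cases, $\bar b=0$ or $v<0$, we have $bv=\bar bv-v^2\le-v^2$. Therefore

$$E\le-\frac{v^2}\delta+\tau|u||v|\le\frac{\tau^2\delta}4u^2.\qquad □$$

**Lemma 3** *Let $F$ be strongly $P_*(\kappa)$ on $R^n_+$ with modulus $\mu$, where $\kappa\le1/4$. Then, for all $x\ge0$,*

$$\nabla f(x)^Td(x)\le-\Bigl(\mu-\frac{(1+4\kappa)^2}{4}\|D\|\Bigr)\|d(x)\|^2. \tag{11}$$

**Proof.** Write $d=d(x)$ and apply Lemma 2 with $\delta=\delta_i$, $(a,b)=(x_i,F_i(x))$ and $(u,v)=(d_i,(F'(x)d)_i)$. Summing over $i$ gives

$$\nabla f(x)^Td+[d,F'(x)d]\le\frac{\tau^2}4d^TDd.$$

The assertion now follows from (7). □

For $\kappa=0$, this is the estimate of [14, Lemma 3].

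**Remark 2** The constant in (11) cannot be improved. Let $D=\delta I$ with $\tau^2\delta>4\mu$. For small $\varepsilon>0$, put $c=(\tau\delta/2-\mu/\tau)/\varepsilon$, $x^0=(0,\varepsilon)^T$ and

$$F(x)=\begin{pmatrix}\mu/\tau&-c\\ \tau c&\mu\end{pmatrix}(x-x^0)+\begin{pmatrix}-\tau\delta/2\\ \delta\varepsilon\end{pmatrix}.$$

The weights $w=(\tau,1)$ in (4) show that (5) holds. We have $\bar x(x^0)=(1,0)^T$ and

$$\nabla f(x^0)^Td(x^0)=\tau^2\delta/4-\mu(1+\varepsilon^2)>0.$$

### 3.2. Global and superlinear convergence

The following is Algorithm 2 of [14].

**Algorithm TF:**

Choose $x^0\ge0$, $\beta\in(0,1)$, $\sigma\in(0,\frac12)$ and $D$; set $k:=0$
**while** $x^k$ does not solve (1) **do**
  $d^k:=d(x^k)$;
  let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k+td^k)\le f(x^k)+\sigma t\nabla f(x^k)^Td^k$;
  $x^{k+1}:=x^k+t_kd^k$; $k:=k+1$
**endwhile**

**Theorem 1** *Suppose that $F$ is continuously differentiable and strongly $P_*(\kappa)$ on $R^n_+$ with modulus $\mu$, where $\kappa\le1/4$. Suppose also that $(1+4\kappa)^2\|D\|<4\mu$, which holds in particular if $\|D\|<\mu$. Then (1) has a unique solution $x^*$, and from any $x^0\ge0$ Algorithm TF either stops at $x^*$ or converges to it.*

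**Proof.** Two solutions $x,x'$ satisfy $(x_i-x_i')(F_i(x)-F_i(x'))\le0$ for all $i$, so they coincide by (6). By Lemmas 1 and 3, each iteration is well defined. Suppose that the algorithm does not stop. The iterates lie in a compact level set by Proposition 1. Since $f\ge0$ on $R^n_+$, the line search rule and (11) give $t_k\|d^k\|^2\to0$.

Let a subsequence converge to $\hat x$, and assume $d(\hat x)\ne0$. By continuity of $d$, we have $t_k\to0$ along this subsequence. The step $t_k/\beta$ is then eventually rejected, that is,

$$\frac{f(x^k+(t_k/\beta)d^k)-f(x^k)}{t_k/\beta}>\sigma\nabla f(x^k)^Td^k.$$

Passing to the limit with the mean value theorem gives $(1-\sigma)\nabla f(\hat x)^Td(\hat x)\ge0$, contrary to (11). Hence every accumulation point solves (1). Uniqueness and boundedness complete the proof. □

Acceptance of the unit step is proved in [14, Theorem 3] for twice differentiable $F$ under strict complementarity. As is familiar for other piecewise smooth merit functions [4], strict complementarity can be dropped. Here second derivatives are not needed either.

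**Theorem 2** *Under the assumptions of Theorem 1, suppose that Algorithm TF does not stop. Then $t_k=1$ for all large $k$, and the convergence is Q-superlinear. It is Q-quadratic if $F'$ is Lipschitz continuous near $x^*$.*

**Proof.** Let $x\ge0$ tend to $x^*$, and write $e=\|x-x^*\|$, $\bar x=\bar x(x)$ and $d=\bar x-x$. Taking $z=x^*$ and $v=F(x^*)$ in (8) gives $\|\bar x-x^*\|=o(e)$. The bound is $O(e^2)$ when $F'$ is Lipschitz continuous. Consequently

$$\bar v:=F(x)+F'(x)d=F(x^*)+o(e). \tag{12}$$

It remains to show that the unit step is accepted for small $e$. We use three estimates.

First, put $r=\min(x,D^{-1}F(x))$, taken componentwise. Apply (8) at the point $x^*$, with $z=x-r$ and $v=F(x)-Dr$. This gives $\|x-r-x^*\|\le o(e)+O(\|r\|)$, and hence $e=O(\|r\|)$. By (9), we have $f(x)\ge ce^2$ for some $c>0$.

Second, if $F_i(x^*)>0$, then $\bar x_i=0$ by (12) and $F_i(\bar x)>0$, so the $i$-th term of $f(\bar x)$ vanishes. If $F_i(x^*)=0$, that term is $o(e^2)$ by (9). Thus $f(\bar x)=o(e^2)$.

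Third, Euler's identity $a\psi_a+b\psi_b=2\psi$ gives

$$-\nabla f(x)^Td=2f(x)-\sum_i(\psi_a\bar x_i+\psi_b\bar v_i),$$

where the derivatives in the $i$-th term are evaluated at $(x_i,F_i(x))$. That term is nonnegative unless $F_i(x)<0$. In the latter case $F_i(x^*)=0$, so $\psi_b=O(e)$ and $\bar v_i=o(e)$. Hence $-\nabla f(x)^Td\le2f(x)+o(e^2)$.

Combining the three estimates, we obtain

$$f(x)+\sigma\nabla f(x)^Td-f(\bar x)\ge(1-2\sigma)ce^2-o(e^2)>0.\qquad □$$

## 4. Nonconvergence for $\kappa>1/4$

We now show that the bound on $\kappa$ is a property of the Newton direction itself.

**Theorem 3** *For every $\kappa>1/4$ there exist an integer $n$, a $C^\infty$ mapping $F:R^n\to R^n$ and a compact set $K\subset R^n_+$ with nonempty interior such that the following hold.*

*(a) $F$ is strongly $P_*(\kappa)$ on $R^n$, and its derivatives of each positive order are bounded.*

*(b) The unique solution of (1) is $x^*=0$. It is strictly complementary and does not belong to $K$.*

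*(c) For every $x\in K$, the feasible step sizes are exactly those in $[0,1]$, and $x+td(x)\in K$ for all of them.*

*In particular, every sequence (3) with $x^0\in K$ and feasible step sizes stays at a distance of at least $\mathrm{dist}(x^*,K)>0$ from the solution.*

**Corollary 1** *Let $F$ be as in Theorem 3, and let $\Psi:R^n_+\to R$ be any lower semicontinuous function. Then there is a point $x\ge0$, not a solution of (1), such that $\Psi(x+td(x))\ge\Psi(x)$ for every feasible step size $t$.*

**Proof.** Take a minimizer of $\Psi$ on $K$. □

We prepare the proof of Theorem 3 in two steps. In Section 4.1 we show that any smooth rule $y\mapsto N(y)$ satisfying one pointwise inequality can be approximately realized as the Newton point of a strongly $P_*(\kappa)$ problem of larger dimension. The device is a small, rapidly oscillating perturbation of the identity, an idea borrowed from Nash's work on isometric embeddings [9]. In Section 4.2 we find a rule whose target rotates ahead of the iterate, somewhat as in Shapley's example for fictitious play [13].

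### 4.1. Prescribing the Newton point

The first lemma gives uniformly small functions, most of whose gradients are close to $\pm r$ for a prescribed vector field $r$.

**Lemma 4** *Let $Z\subset R^p$ be compact, $r:Z\to R^p$ continuous and $\varepsilon\in(0,1)$. There exist $C^\infty$ functions $g_1,\dots,g_m$ on $R^p$ and functions $c_1,\dots,c_m:Z\to[-1,1]$ such that, for all $y\in Z$ and all $l$,*

$$|g_l(y)|\le\varepsilon,\qquad\|\nabla g_l(y)-c_l(y)r(y)\|\le\varepsilon,\qquad\frac1m\sum_{l=1}^m|c_l(y)|\ge1-\varepsilon. \tag{13}$$

**Proof.** Fix an integer $J\ge(p+2)/\varepsilon$. Let $\chi_0:R^p\to[0,1]$ be a $C^\infty$ function with compact support in $(0,1)^p$ that equals 1 on $[\frac1{2J},1-\frac1{2J}]^p$. By smoothing a triangular wave, choose a $C^\infty$ function $\phi$ of period 1 with $|\phi|\le1$ and $|\phi'|\le1$, such that $|\phi'(s)|=1$ whenever $\mathrm{dist}(s,\frac12\mathbb Z)\ge\frac1{2J}$.

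Choose $\ell>0$ so that $r$ varies by at most $\varepsilon/2$ within any cube of side $\ell$. Then choose $\lambda\in(0,\varepsilon]$ with $(\lambda/\ell)\max\|\nabla\chi_0\|\le\varepsilon/2$.

For each $a\in\{1,\dots,J\}$, tile $R^p$ by the cubes $Q=o_Q+\ell[0,1)^p$, where $o_Q\in\ell(\mathbb Z^p+\frac aJ\mathbf 1)$. In each cube that meets $Z$, choose a point $y_Q\in Z$. For $b\in\{1,\dots,J\}$, define

$$g_{ab}(y)=\lambda\sum_Q\chi_0\Bigl(\frac{y-o_Q}\ell\Bigr)\,\phi\Bigl(\frac{r(y_Q)^Ty}\lambda+\frac bJ\Bigr),$$

where the sum is over those cubes. For $y\in Q\cap Z$, let $c_{ab}(y)$ be the product of $\chi_0$ and $\phi'$ at the two displayed arguments. On $Q\cap Z$ we have

$$\nabla g_{ab}=c_{ab}\,r(y_Q)+(\lambda/\ell)\,\phi\,\nabla\chi_0,$$

so the first two inequalities in (13) hold.

Now fix $y\in Z$. The factor $\chi_0$ differs from 1 only if some $y_j/\ell-a/J$ is at distance less than $\frac1{2J}$ from an integer. This happens for at most $p$ values of $a$. For each $a$, the factor $|\phi'|$ differs from 1 for at most two values of $b$. Hence $|c_{ab}(y)|=1$ for at least $J^2-(p+2)J$ of the $m=J^2$ pairs $(a,b)$. □

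For $n=2pm$, we index the coordinates of $x\in R^n$ as $x_{jls}$, where $1\le j\le p$, $1\le l\le m$ and $s=\pm1$. The coordinates with a given $j$ form the $j$-th *block*. We define $P:R^n\to R^p$ by averaging over the blocks:

$$(Px)_j=\frac1{2m}\sum_{l,s}x_{jls}.$$

**Proposition 2** *Let $\Omega\subset R^p$ be open, let $N:\Omega\to R^p_+$ be $C^\infty$, and let $Y\subset\Omega$ be a nonempty compact set on which*

$$[y,\,y-2N(y)]>0. \tag{14}$$

*For every $\varepsilon_0>0$ there exist $m$ and a $C^\infty$ mapping $F:R^n\to R^n$, $n=2pm$, with the following properties.*

*(i) $F$ satisfies assertion (a) of Theorem 3, and $F(0)>0$.*

*(ii) If $x\ge0$ and $y=Px\in Y$, then $\|P\bar x(x)-N(y)\|\le\varepsilon_0$, and the $j$-th block of $\bar x(x)$ vanishes whenever $N_j(y)=0$.*

**Proof.** *Choice of weights.* For $w\in[1,\tau]^p$, put $\|u\|_w^2=\sum_jw_ju_j^2$, so that $\|u\|\le\|u\|_w\le\sqrt\tau\|u\|$. We have

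$$\|N(y)-y\|_w^2-\|N(y)\|_w^2=\sum_jw_jy_j(y_j-2N_j(y)).$$

By (4) and (14), each point of $Y$ has a weight $w$ for which this expression is positive in a neighborhood of the point. The expression is linear in $w$. A partition of unity therefore gives a compact neighborhood $Z\subset\Omega$ of $Y$ and a continuous mapping $w:Z\to[1,\tau]^p$ such that

$$\|N(y)\|_{w(y)}<\|N(y)-y\|_{w(y)}\quad\text{on }Z.$$

In particular, $0\notin Z$. Define $r:Z\to R^p$ by

$$r_j(y)=\frac{w_j(y)(N_j(y)-y_j)}{\|N(y)-y\|_{w(y)}^2}.$$

Then

$$r(y)^T(N(y)-y)=1, \tag{15}$$

and Cauchy's inequality gives $|r(y)^Tu|\le\|u\|_{w(y)}/\|N(y)-y\|_{w(y)}$. By compactness and the uniform continuity of $w$, there are $q_0\in(0,1)$ and $\rho>0$ such that

$$\|N(y)r(y)^Tu\|_{w(\hat y)}\le q_0\|u\|_{w(\hat y)} \tag{16}$$

for all $u\in R^p$ and all $y,\hat y\in Z$ with $\|y-\hat y\|\le\rho$. Put $q=(1+q_0)/2$. Fix a $C^\infty$ function $\chi:R^p\to[0,1]$ that equals 1 on $Y$ and has support in the interior of $Z$. Extend $\chi N$ by zero to $R^p$.

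*Definition of $F$.* For small $\varepsilon>0$, take $g_l$ and $c_l$ from Lemma 4 and put

$$h_l=g_l\,\chi N:R^p\to R^p,$$

with components $h_{lj}$. In the rest of the proof, the constants in $O(\varepsilon)$ do not depend on $\varepsilon$, $m$, $l$ or $y$. The mappings $h_l$ are supported in $Z$, and (13) gives

$$h_l(y)=O(\varepsilon),\qquad h_l'(y)=c_l(y)\chi(y)N(y)r(y)^T+O(\varepsilon)\quad\text{on }Z. \tag{17}$$

By (16) and (17), for sufficiently small $\varepsilon$ we have $\|h_l\|\le q\rho/2$ everywhere, and

$$\|h_l'(y)u\|_{w(\hat y)}\le q\|u\|_{w(\hat y)}\quad\text{for }\hat y\in Z,\ y\in R^p,\ \|y-\hat y\|\le\rho. \tag{18}$$

It follows that for any $y,y'\in R^p$ there is a weight $w\in[1,\tau]^p$ with

$$\|h_l(y)-h_l(y')\|_w\le q\|y-y'\|_w\quad\text{for all }l. \tag{19}$$

Indeed, we can take $w=\mathbf 1$ if $\|y-y'\|>\rho$ or if the segment from $y$ to $y'$ misses $Z$. Otherwise we take $w=w(\hat y)$ for a point $\hat y\in Z$ on the segment, and integrate (18).

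Now define

$$F_{jls}(x)=x_{jls}-2s\,h_{lj}(Px)+2\varepsilon. \tag{20}$$

The derivatives of $F$ of each positive order are bounded, and $F(0)=2\varepsilon\mathbf 1$ because $0\notin Z$.

*Verification of (5).* Given $x,x'\in R^n$, put

$$u=x-x',\quad v=F(x)-F(x'),\quad \xi=Pu,\quad \zeta_l=h_l(Px)-h_l(Px'),$$

and write $u_{jls}=\xi_j+u^0_{jls}$. Let $w$ be the weight in (19) for $Px$ and $Px'$. We have

$$u_{jls}v_{jls}=u_{jls}^2-2s\zeta_{lj}\xi_j-2s\zeta_{lj}u^0_{jls}.$$

The middle term cancels on summation over $s$. The last term is at least $-\zeta_{lj}^2/q-q(u^0_{jls})^2$. Hence, by (19),

$$\begin{aligned}
\sum_{j,l,s}w_ju_{jls}v_{jls}&\ge\sum_{j,l,s}w_ju_{jls}^2-\frac2q\sum_l\|\zeta_l\|_w^2-q\sum_{j,l,s}w_j(u^0_{jls})^2\\
&\ge\sum_{j,l,s}w_ju_{jls}^2-q\sum_jw_j\Bigl(2m\xi_j^2+\sum_{l,s}(u^0_{jls})^2\Bigr)\\
&=(1-q)\sum_{j,l,s}w_ju_{jls}^2.
\end{aligned}$$

The equality holds because $u^0$ has zero sum on each block. In view of (4), $F$ satisfies (5) on $R^n$ with $\mu=1-q$. This proves (i).

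*Computation of the Newton point.* Let $x\ge0$ with $y=Px\in Y$. Put $\bar x=\bar x(x)$, $\bar y=P\bar x$ and

$$H_l(y')=h_l(y)+h_l'(y)(y'-y).$$

The $(j,l,s)$ component of $F(x)+F'(x)(\bar x-x)$ is $\bar x_{jls}-2sH_{lj}(\bar y)+2\varepsilon$. Thus (2) means that

$$\bar x_{jls}=2\bigl(sH_{lj}(\bar y)-\varepsilon\bigr)_+. \tag{21}$$

Averaging over each block gives $\bar y=T(\bar y)$, where

$$T_j(y')=\frac1m\sum_l\bigl(|H_{lj}(y')|-\varepsilon\bigr)_+.$$

By (18) with $\hat y=y$ and the triangle inequality, $T$ is a contraction with factor $q$ in the norm $\|\cdot\|_{w(y)}$.

Since $\chi(y)=1$, (15) and (17) give $H_l(N(y))=c_l(y)N(y)+O(\varepsilon)$. Using $N(y)\ge0$ and the last inequality in (13), we obtain $T(N(y))=N(y)+O(\varepsilon)$. Therefore

$$(1-q)\|\bar y-N(y)\|_{w(y)}\le\|T(N(y))-N(y)\|_{w(y)}=O(\varepsilon).$$

As $q$ does not depend on $\varepsilon$, we have $\|\bar y-N(y)\|\le\varepsilon_0$ for small $\varepsilon$.

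Finally, if $N_j(y)=0$, then the nonnegative function $\chi N_j$ vanishes at $y$ together with its gradient. Hence $H_{lj}\equiv0$ for all $l$, and the $j$-th block of $\bar x$ vanishes by (21). □

**Remark 3** For $y\ge0$ we have $[y,y-2N(y)]\le\tau\|y\|^2-2y^TN(y)$, with near equality if $N(y)$ is supported where $y$ is small. Thus (14) can hold together with $y^T(N(y)-y)\ge0$ only if $\tau>2$. This explains the value $1/4$. To approach it, we need a target that always lies on coordinates carrying little of the norm of the iterate.

### 4.2. A rotating target

Put

$$\omega=2\pi/p,\qquad\alpha=p^{-1/4},\qquad\alpha'=\alpha+2\omega,$$

where $p$ is so large that $\alpha+4\omega\le\pi/3$. For $y\in R^p$, define the complex number $z(y)=\sum_{j=1}^py_je^{\mathrm ij\omega}$. When $z(y)\ne0$, let

$$S(y)=\{j\mid j\omega-\arg z(y)\in(\alpha,\alpha')\ \mathrm{mod}\ 2\pi\}.$$

This set has one or two elements. For $\eta>0$, define

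$$\begin{aligned}
V&=\bigl\{y\ge0\bigm| |z(y)|>\tfrac12\|y\|_1,\ |\arg z(y)|<\alpha,\ y_j<\omega|z(y)|\text{ for }j\ne p\bigr\},\\
C&=\Bigl\{y\ge0\Bigm| y\ne0,\ |z(y)|\ge\tfrac12\|y\|_1,\ \sum_{j\in S(y)}y_j^2\le\eta^2\|y\|^2\Bigr\}.
\end{aligned}$$

The set $V$ is relatively open in $R^p_+$ and contains $(0,\dots,0,2)^T$.

**Lemma 5** *For each $\eta>0$, the following holds for all sufficiently large $p$. Let $y^0\in V$, $k\ge0$ and*

$$y^{l+1}=(1-t_l)y^l+t_l\bar y^l,\quad l=0,\dots,k-1,$$

*where $t_l\in[0,1]$ and $\bar y^l$ is a nonzero nonnegative vector supported in $S(y^l)$. Then $y^k\in C$.*

**Proof.** Write $z(y^l)=R_le^{\mathrm i\theta_l}$, with $|\theta_0|<\alpha$. The number $z(\bar y^l)$ has argument $\theta_l+\varphi$ for some $\varphi\in(\alpha,\alpha')$. Since $\alpha'\le\pi/3$, the real part of $e^{-\mathrm i\theta_l}z(\bar y^l)$ is at least $\frac12\|\bar y^l\|_1$. By induction,

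$$R_l\ge\tfrac12\|y^l\|_1>0, \tag{22}$$

and we may take $\theta_{l+1}=\theta_l+\vartheta$ with $0\le\vartheta\le\varphi$. In particular, all the sets $S(y^l)$ are defined.

Comparing components orthogonal to $z(\bar y^l)$ gives $(1-t_l)R_l\sin\varphi=R_{l+1}\sin(\varphi-\vartheta)$. Hence

$$(1-t_l)R_l=R_{l+1}\cos\vartheta\,(1-\cot\varphi\tan\vartheta)\le R_{l+1}(1-\vartheta\cot\varphi)\le R_{l+1}e^{-\vartheta\cot\alpha'}.$$

Put $\Pi_l=(1-t_l)\cdots(1-t_{k-1})$ and $\Pi_k=1$. For $0\le l\le k$, we then have

$$\Pi_lR_l\le R_k\,e^{-(\theta_k-\theta_l)\cot\alpha'} \tag{23}$$

and

$$y^k=\Pi_ly^l+\sum_{l'=l}^{k-1}\Pi_{l'+1}t_{l'}\bar y^{l'}. \tag{24}$$

Fix $j\in S(y^k)$. Let $l_0$ be the smallest index with $\theta_k-\theta_{l_0}\le2\pi-2\omega$, and let $l_1$ be the smallest index with $\theta_k-\theta_{l_1}<2\omega$. Then $l_0\le l_1\le k$. For $l_0\le l<l_1$, the sets $S(y^l)$ and $S(y^k)$ are disjoint. Thus (24) gives

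$$y_j^k\le\Pi_{l_0}y_j^{l_0}+\sum_{l=l_1}^{k-1}\Pi_{l+1}t_l\|\bar y^l\|_1. \tag{25}$$

We first bound the sum. For $l_1\le l<k$ and $j'\in S(y^l)$, the angle $j'\omega-\theta_{l_1}$ lies in $(\alpha,\alpha+4\omega)$ modulo $2\pi$. Apply $e^{-\mathrm i\theta_{l_1}}z(\cdot)$ to (24) with $l=l_1$, and take imaginary parts. This yields

$$\sin\alpha\sum_{l=l_1}^{k-1}\Pi_{l+1}t_l\|\bar y^l\|_1\le R_k\sin(\theta_k-\theta_{l_1})\le2\omega R_k.$$

Next we bound the first term in (25). If $\theta_k-\theta_{l_0}\ge\pi$, it is at most $2e^{-\pi\cot\alpha'}R_k$ by (22) and (23). Otherwise $l_0=0$, because $l_0\ge1$ would imply $\theta_k-\theta_{l_0}>2\pi-2\omega-\alpha'>\pi$. In this case $-\alpha<\theta_k<\pi+\alpha$, so $j\in S(y^k)$ forces $j\ne p$. By the definition of $V$ and (23), the term is then at most $\omega\Pi_0R_0\le\omega R_k$.

Altogether,

$$y_j^k\le\Bigl(\frac{2\omega}{\sin\alpha}+2e^{-\pi\cot\alpha'}+\omega\Bigr)R_k=O(p^{-3/4})\,R_k,$$

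with an absolute constant. Since $R_k\le\|y^k\|_1\le\sqrt p\,\|y^k\|$ and $S(y^k)$ has at most two elements, we conclude that

$$\sum_{j\in S(y^k)}(y_j^k)^2=O(p^{-1/2})\|y^k\|^2.$$

Together with (22), this proves the lemma. □

### 4.3. Construction of the example

Lemma 5 does not restrict the lengths of the vectors $\bar y^l$. We use this freedom to keep the iterates away from zero.

**Proof of Theorem 3.** Since $\tau>2$, we can choose $\eta\in(0,1)$ such that

$$\tau-(\tau-1)\eta^2>2(1+\eta)^2. \tag{26}$$

Take $p$ as in Lemma 5, and put

$$\lambda=\frac\eta{\sqrt p},\qquad B=\frac{1+\eta}\lambda+1,\qquad\Lambda(y)=\|y\|+\lambda\mathbf 1^Ty,\qquad G(y)=\frac y{\|y\|}+\lambda\mathbf 1.$$

For $y\ne0$ and any $y'$, we have

$$\|G(y)\|\le1+\eta,\qquad G(y)^Ty=\Lambda(y)\le(1+\eta)\|y\|,\qquad G(y)^Ty'\le\Lambda(y'). \tag{27}$$

Let $\nu_0\ge0$ be a $C^\infty$ function of period $2\pi$ that is positive exactly on $(\alpha,\alpha')+2\pi\mathbb Z$. On the open set $\Omega=\{y\mid z(y)\ne0,\ G(y)>0\}$, define

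$$\nu_j(y)=\nu_0(j\omega-\arg z(y)),\qquad N(y)=\frac{(1+\eta)\,\nu(y)}{G(y)^T\nu(y)}.$$

Then $N$ is $C^\infty$ and nonnegative, the vector $N(y)$ has support $S(y)$, and $G(y)^TN(y)=1+\eta$.

Let

$$Y=\{y\in C\mid\Lambda(y)\ge1,\ \|y\|\le B\}.$$

This is a subset of $\Omega$, and it contains $(0,\dots,0,2)^T$. It is compact, because $|z|$ is bounded away from zero on it and $S(y)\subset S(y')$ for all $y'$ near $y$.

For $y\in Y$, we have $\lambda\|N(y)\|\le G(y)^TN(y)$, and so $\|N(y)\|\le B-1$. Since $(1+\eta)\|y\|\ge1$ by (27), we also have

$$y^TN(y)\le\|y\|\,G(y)^TN(y)=(1+\eta)\|y\|\le(1+\eta)^2\|y\|^2.$$

In (4), take the weight 1 on $S(y)$ and the weight $\tau$ elsewhere. By the definition of $C$ and (26),

$$[y,y-2N(y)]\ge\tau\|y\|^2-(\tau-1)\sum_{j\in S(y)}y_j^2-2y^TN(y)>0.$$

Hence Proposition 2 applies. Let $F$ be the mapping it provides for $\varepsilon_0=\eta/(1+\eta)$. Assertion (a) holds. Since $F(0)>0$, the origin is a strictly complementary solution of (1), and it is the only solution by (6).

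Consider any $x\ge0$ with $y=Px\in Y$, and put $\bar y=P\bar x(x)$. By Proposition 2(ii) and (27), the vector $\bar y$ is supported in $S(y)$ and satisfies $\|\bar y\|\le B$ and $G(y)^T\bar y\ge1$. In particular, $\bar y\ne0$. For $t\in[0,1]$, the point $y'=(1-t)y+t\bar y=P(x+td(x))$ therefore satisfies

$$\Lambda(y')\ge G(y)^Ty'\ge1,\qquad\|y'\|\le B. \tag{28}$$

Now let

$$U=\{x>0\mid Px\in V,\ \Lambda(Px)>1,\ \|Px\|<B\}.$$

This set is open. It is nonempty, since it contains all positive vectors close to the one that equals 2 on the last block and 0 elsewhere.

Take any sequence (3) with $x^0\in U$ and $t_k\in[0,1]$. We claim that $Px^k\in Y$ for all $k$. This holds for $k=0$ by Lemma 5. If it holds for all indices less than $k$, then the preceding paragraph shows that $Px^0,\dots,Px^k$ satisfy the hypotheses of Lemma 5. Thus $Px^k\in C$, and (28) gives $Px^k\in Y$.

Let $K$ be the closure of the set of all terms of all such sequences. Then $U\subset K\subset R^n_+$ and $PK\subset Y$. Hence $K$ is compact, has nonempty interior and does not contain 0. This completes the proof of (b).

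By continuity of $d$, we have $x+td(x)\in K$ for all $x\in K$ and $t\in[0,1]$. Finally, let $x\in K$ and $y=Px$. Since $y\in C$ and $\eta<1$, there is an index $j\notin S(y)$ with $y_j>0$. Some coordinate in the $j$-th block of $x$ is then positive, while that block of $\bar x(x)$ vanishes. Therefore no step size $t>1$ is feasible, which proves (c). □

## 5. Concluding remarks

Theorems 1 and 3 show that a step size rule can make (3) globally convergent on all smooth strongly $P_*(\kappa)$ problems, in all dimensions, if and only if $\kappa\le1/4$. Throughout that range, the Armijo rule for the regularized gap function with sufficiently small $D$ already succeeds. Beyond it, a guarantee requires a change of direction or of search path, as in [10, 11, 12]. Safeguards of that kind are therefore necessary for uniform P-functions.

The example is a worst case. Its Jacobian oscillates rapidly, and the dimension in our construction tends to infinity as $\kappa$ decreases to $1/4$. It does not conflict with the good behavior observed on the nonmonotone test problems of [14]. We have not determined the threshold for a fixed dimension $n$. Theorem 1 shows that it is at least $1/4$, and Theorem 3 shows that it tends to $1/4$ as $n\to\infty$, since the example can be padded with uncoupled components $F_i(x)=x_i+1$.
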